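\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}[section]
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\htop}{h_{\mathrm{top}}}

\title{Sharp Discount Factor Thresholds for Optimal Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how chaotic the optimal trajectories of a strictly concave dynamic program can be at a given discount factor $\gamma$. For $n$ state variables, an inequality of Montrucchio and Sorger (1996) bounds their topological entropy by $n\log(1/\gamma)$.

We first show by example that the Jacobians of an optimal policy need not obey the pointwise bound suggested by the smooth theory. We then prove, with no smoothness or curvature assumption, that the entropy is at most $\frac n2\log(1/\gamma)$, and that this is sharp for every $n$ and every $\gamma$. The bound holds on interior invariant sets, and on the whole state space when it is a polytope. It extends to stochastic state transitions.

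Finally, for a class of unimodal maps we find exactly the discount factors at which the map is an optimal policy. For the logistic map $4s(1-s)$, the threshold is the reciprocal of the spectral radius of an explicit operator. It lies between $0.154$ and $0.155$, well above the value $1/16$ known for regular problems.
\end{abstract}

\section{Introduction}

Dynamic programs with concave rewards and convex constraints are the standard model of optimal growth, and they include convex control of linear systems. Their optimal policies can nevertheless be chaotic. Every smooth map, in particular the logistic map, is the optimal policy of such a program when the discount factor is small enough \cite{BM,DP}.

This finding started a line of work on the impatience that chaos requires \cite{S92,Mo94,Mi98}. Its main general result is due to Montrucchio and Sorger \cite{MoS}. If $A$ is a compact invariant set of the optimal dynamics $F$ in the interior of the state space, then
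\begin{equation}\label{MS}
\htop(F|A)\le \overline{\dim}_B(A)\,\log(1/\gamma),
\end{equation}
where $\overline{\dim}_B$ is the upper box dimension. In $\R^n$ the right side can be as large as $n\log(1/\gamma)$. In the other direction, every $L$-Lipschitz map is optimal for some program when $\gamma L^2<1$ \cite{MiS1}, which produces only half as much entropy. This leaves a basic question:\\
{\em How much entropy can optimal trajectories have, given the dimension and the discount factor?}

Exact thresholds are known in special cases. The supremum of the discount factors compatible with a cycle of period three is $(3-\sqrt5)/2$ \cite{Mi96,NY}. For the tent map it is $1/4$, and for the logistic map it is $1/16$ within a restricted class of regular problems \cite{MiS2}. The last restriction raises a second question:\\
{\em At which discount factors is the logistic map optimal for some strictly concave program?}

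We answer both questions, by arguments that resemble two ideas in the work of Cai, Pan and Tang on policy gradients \cite{CPT}. They unroll the Bellman equation into a discounted series of Jacobian products, so that the gradient of the value function exists when discounting beats expansion. They also use Jensen's inequality to compare a process with its averaged version. Our argument resembles the first idea in reverse. Averaging two optimal trajectories gives a recursion for the curvature of the value function. A concave function with bounded slope has bounded total curvature, and so the unrolled recursion limits the expansion. For the logistic map, the curvature that is needed turns out to be a series of the same type, with products of Jacobians and secant slopes.

Our contributions are the following.
\begin{itemize}
\item We prove the bound $\frac n2\log(1/\gamma)$ on topological entropy and show that it is sharp in every dimension (Theorem \ref{det}).
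\item We extend the bound to stochastic transitions, including mixtures of a deterministic and a random transition (Theorem \ref{gen}).
\item We give a necessary and sufficient condition on $\gamma$ for a class of unimodal maps to be optimal, and evaluate it for the skew tent maps and the logistic map (Theorem \ref{hump} and Corollary \ref{logistic}).
\end{itemize}

\section{Preliminaries}

A {\em concave MDP} has a compact convex state space $\St\subset\R^n$ and a compact convex set $\Omega\subset\St\times\R^m$ of feasible state-action pairs. Each section $\Omega(s)$ is nonempty. The reward $r:\Omega\to\R$ is continuous and strictly concave, and $\gamma\in(0,1)$. The state moves by $s_{t+1}=T_{\xi_t}(s_t,a_t)$, where the shocks $\xi_t$ are i.i.d.\ and the maps $T_\xi:\Omega\to\St$ are affine and measurable in $\xi$. The MDP is {\em deterministic} if there is no shock. The reduced-form growth model is the case $T(s,a)=a$.

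The optimal value function is concave and satisfies
\[
V(s)=\max_{a\in\Omega(s)}\big\{r(s,a)+\gamma\,\E V(T_\xi(s,a))\big\}.
\]
As usual we require $V$ to be continuous, which is automatic when $s\mapsto\Omega(s)$ is continuous. The maximizer $\mu(s)$ is then unique and has a closed graph, so it is continuous. The optimal dynamics are $F_\xi(s)=T_\xi(s,\mu(s))$, written $F$ in the deterministic case. A map $F:\St\to\St$ is {\em optimal at $\gamma$} if it arises in this way from a deterministic concave MDP with discount factor $\gamma$.

For $\theta\in[0,1]$, define the Jensen gap
\[
\Delta_\theta(x,y)=V\big((1-\theta)x+\theta y\big)-(1-\theta)V(x)-\theta V(y)\ \ge 0,
\qquad \Delta=\Delta_{1/2}.
\]

Let $A$ be compact with $F(A)\subset A$. A set $Z\subset A$ is $(N,\epsilon)$-spanning if for each $x\in A$ some $z\in Z$ has $|F^tx-F^tz|<\epsilon$ for all $0\le t<N$. The topological entropy $\htop(F|A)$ is the limit, as $\epsilon\to0$, of the upper exponential growth rate in $N$ of the smallest such set.

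\subsection{Why is a bound on Jacobians not enough?}

Suppose that $\Delta(x,y)$ lies between two positive multiples of $|x-y|^2$. Lemma \ref{jensen} below then shows that $F^t$ has Lipschitz constant $O(\gamma^{-t/2})$. In particular, $\gamma F'(s)^2\le1$ at a fixed point of an interval map. For the logistic map at $s=0$, this reads $\gamma\le1/16$. Without curvature bounds, the pointwise condition is false.

\begin{exmp}
Let $F(s)=\min\{10s/9,\ 10(1-s)\}$ on $[0,1]$. By Corollary \ref{logistic}, $F$ is optimal at $\gamma=0.08$. At the interior fixed point $s=10/11$ we have $\gamma F'(s)^2=8$.
\end{exmp}

A second difficulty is that a curved boundary can carry arbitrary dynamics.

\begin{exmp}\label{disk}
Let $\St$ be the unit disk and $g$ any continuous self-map of the unit circle. Let $\Omega$ be the convex hull of the graph of $g$, and take $T(s,a)=a$ and $r=-|s|^2-|a|^2$. Every boundary point $s$ is extreme, so $\Omega(s)=\{g(s)\}$. The correspondence is continuous, since it has a compact convex graph and is single-valued on the boundary. Thus $F=g$ on the circle, for every $\gamma$.
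\end{exmp}

We therefore need an argument that controls expansion in aggregate, together with some hypothesis at the boundary.

\section{Deterministic State Transitions}

The first lemma is the curvature recursion. Its deterministic form is the standard tool of this subject \cite{S92,MiS1}. We state it with shocks for later use.

\begin{lemma}\label{jensen}
Put $z_x=(x,\mu(x))$ and
$R_\theta(x,y)=r((1-\theta)z_x+\theta z_y)-(1-\theta)r(z_x)-\theta r(z_y)$. Then
\[
\Delta_\theta(x,y)\ \ge\ R_\theta(x,y)+\gamma\,\E\,\Delta_\theta(F_\xi x,F_\xi y).
\]
\end{lemma}

\begin{proof}
The pair $\bar z=(1-\theta)z_x+\theta z_y$ is feasible, and $T_\xi\bar z=(1-\theta)F_\xi x+\theta F_\xi y$. Hence
\[
V((1-\theta)x+\theta y)\ge r(\bar z)+\gamma\,\E V\big((1-\theta)F_\xi x+\theta F_\xi y\big).
\]
Subtract the Bellman equalities at $x$ and $y$, with weights $1-\theta$ and $\theta$.
\end{proof}

Since $R_{1/2}(x,y)>0$ for $x\ne y$, the function $V$ is strictly concave. By compactness, for each $\epsilon>0$ there is $c_\epsilon\in(0,1]$ such that
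\begin{equation}\label{sep}
|x-y|\ge\epsilon\quad\Longrightarrow\quad\Delta(x,y)\ge c_\epsilon .
\end{equation}

Call $K\subset\St$ {\em tame} if it lies in a convex set $C\subset\St$ such that $V|_C$ has a supergradient $p_x$ at each $x\in K$, with $\sup_{x\in K}|p_x|<\infty$. A compact subset of the relative interior of $\St$, or of a face of $\St$, is tame \cite[Theorem 24.7]{Ro}. If $V$ is Lipschitz, then $\St$ is tame.

The next lemma is the source of the factor $1/2$. Near a kink, $\Delta(x,y)$ can have order $|x-y|$. It is always at most quadratic in Minty's coordinate $x-p_x$ \cite{Minty}.

\begin{lemma}\label{cover}
Let $K$ be a finite union of tame sets. There is a constant $C_K$ such that for each $\eta\in(0,1]$ some set $Z\subset K$ with $|Z|\le C_K\eta^{-n/2}$ satisfies
$\min_{z\in Z}\Delta(x,z)\le\eta$ for all $x\in K$.
\end{lemma}

\begin{proof}
It suffices to treat one tame set. For $x,y\in K$,
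\[
V(\tfrac{x+y}2)\le V(x)+\tfrac12p_x\cdot(y-x),\qquad
V(\tfrac{x+y}2)\le V(y)+\tfrac12p_y\cdot(x-y).
\]
Average these and use $u\cdot v\le|u+v|^2/4$ to get
\[
\Delta(x,y)\le\tfrac14(x-y)\cdot(p_y-p_x)\le\tfrac1{16}\big|(x-p_x)-(y-p_y)\big|^2 .
\]
The set $\{x-p_x:x\in K\}$ is bounded in $\R^n$, so $O(\eta^{-n/2})$ cubes of diameter $4\sqrt\eta$ cover it. For each cube that meets it, put into $Z$ one point $z\in K$ with $z-p_z$ in that cube.
\end{proof}

Our examples all come from the following converse, a variant of the construction of Mitra and Sorger \cite{MiS1}.

\begin{lemma}\label{inverse}
Let $F:\St\to\St$ be $L$-Lipschitz and let $U$ be concave and $C^1$ on $\St$. Put $\ell_x(y)=U(x)+\nabla U(x)\cdot(y-x)$ and $D(y,x)=\ell_x(y)-U(y)$. If, for some $\kappa>0$,
\begin{equation}\label{breg}
D(y,x)\ge\gamma D(Fy,Fx)+\kappa|y-x|^2\qquad\text{for all }x,y\in\St,
\end{equation}
then $F$ is optimal at $\gamma$, with $V=U$. In particular, $F$ is optimal at $\gamma$ if $\gamma L^2<1$.
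\end{lemma}

\begin{proof}
Take $\Omega=\St\times\St$, $T(s,a)=a$, $\epsilon=\kappa/(1+L^2)$ and
\[
r(s,a)=\min_{x\in\St}\big\{\ell_x(s)-\gamma\ell_{Fx}(a)-\epsilon|s-x|^2-\epsilon|a-Fx|^2\big\}.
\]
The function $r+\epsilon|s|^2+\epsilon|a|^2$ is a minimum of affine functions with bounded gradients. So $r$ is continuous and strictly concave. The choice $x=s$ gives
\[
r(s,a)+\gamma U(a)\le U(s)-\epsilon|a-Fs|^2 .
\]
For $a=Fs$ and any $x$, the expression in braces plus $\gamma U(Fs)$ equals
\[
U(s)+D(s,x)-\gamma D(Fs,Fx)-\epsilon|s-x|^2-\epsilon|Fs-Fx|^2\ \ge\ U(s).
\]
Thus $U$ is the bounded solution of the Bellman equation, and the maximizer is $Fs$. For the last claim take $U=-|s|^2/2$.
\end{proof}

We consider two conditions on a compact set $A\subset\St$. By Example \ref{disk}, they cannot both be dropped.

{\bf Condition A.1}: $A$ is tame. This holds if $A$ lies in the interior of $\St$.

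{\bf Condition A.2}: $\St$ is a polytope.

\begin{theorem}\label{det}
In a deterministic concave MDP, let $A$ be a compact set with $F(A)\subset A$ that satisfies Condition A.1 or Condition A.2. Then
\[
\htop(F|A)\le\frac n2\log\frac1\gamma .
\]
For every $n$ and $\gamma$, the right side is the supremum of $\htop(F)$ over deterministic concave MDPs on $[0,1]^n$, even among those with smooth $V$.
\end{theorem}

Appendix A contains the proof. Condition A.2 covers intervals, boxes and simplices, and allows $V$ to be infinitely steep at the boundary.

\section{Entropy with General State Transitions}

With shocks, the relevant quantity is the information that the dynamics produce when the shocks are known. Let $\nu$ be a stationary law of $s_{t+1}=F_{\xi_t}(s_t)$, and draw $s_0\sim\nu$ independently of $\boldsymbol\xi=(\xi_0,\xi_1,\dots)$. For a finite Borel partition $\mathcal P$ of $\St$, let $Y_t$ be the element of $\mathcal P$ that contains $s_t$. The entropy of the random dynamics \cite{Ki} is
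\[
h_\nu=\sup_{\mathcal P}\ \limsup_{N\to\infty}\frac1N H(Y_0,\dots,Y_{N-1}\mid\boldsymbol\xi).
\]
Without shocks this is the Kolmogorov--Sinai entropy.

\begin{theorem}{\bf The Entropy--Discount Theorem}\label{gen}

Consider any concave MDP.
\begin{enumerate}
\item If the support of a stationary law $\nu$ satisfies Condition A.1 or A.2, then $h_\nu\le\frac n2\log\frac1\gamma$.
\item Suppose that the shock takes a value $\xi^\circ$ with probability $f>0$. If a compact set $A$ is invariant under $F_{\xi^\circ}$ and satisfies Condition A.1 or A.2, then
$\htop(F_{\xi^\circ}|A)\le\frac n2\log\frac1{\gamma f}$.
\end{enumerate}
Both bounds are sharp for all values of the parameters.
\end{theorem}

Appendix B contains the proof. The second part treats a mixture of a deterministic transition and a random one. As in \cite{CPT}, the product $\gamma f$ takes the place of the discount factor. Unlike in \cite{CPT}, the weight $f$ here does not depend on the state or the action.

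\section{Exact Thresholds in One Dimension}

We now take $\St=[0,1]$ and ask two questions. (1) Which discount factors allow an optimal cycle of a given period? (2) Which allow a given map to be optimal?

\subsection{Cycles}

For odd $q\ge3$, let $\lambda_q$ be the largest root of $x^q-2x^{q-2}-1$.

\begin{corollary}\label{cycles}
Let $p=2^kq$ with $q\ge3$ odd. The supremum of the discount factors at which some optimal interval map has a cycle of least period $p$ is $\lambda_q^{-2/2^k}$.
\end{corollary}

\begin{proof}
For a cycle $x_1<\dots<x_p$, put $B_{ij}=1$ if $[x_j,x_{j+1}]$ lies between $F(x_i)$ and $F(x_{i+1})$, and $B_{ij}=0$ otherwise. Let $\rho$ be the spectral radius of $B$. We use two facts from \cite{BGMY,ALM}. First, $\htop(F)\ge\log\rho$. Second, the minimum of $\rho$ over cyclic permutations of $p$ points is $\lambda_q^{1/2^k}$.

Theorem \ref{det} gives $\gamma\le\rho^{-2}$. Conversely, fix a cyclic permutation and let $\rho<L<\gamma^{-1/2}$. The positive vector $v=\sum_{t\ge0}L^{-t}B^t\mathbf 1$ satisfies $Bv\le Lv$. Place points $0=x_1<\dots<x_p=1$ with gaps proportional to $v$, and interpolate the permutation linearly. The slope on the $i$th gap has modulus $(Bv)_i/v_i\le L$, so Lemma \ref{inverse} applies.
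\end{proof}

Period three gives the value $(3-\sqrt5)/2$ of \cite{Mi96,NY}. Periods five and seven give about $0.437$ and $0.466$, whereas \eqref{MS} gives only $0.661$ and $0.682$.

\subsection{The tent maps and the logistic map}

Let $F:[0,1]\to[0,1]$ be concave and Lipschitz, with $F(0)=F(1)=0$ and $F(c)=1$ for exactly one $c$. It has two inverse branches, an increasing one $g_0:(0,1)\to(0,c)$ and a decreasing one $g_1:(0,1)\to(c,1)$. We call $F$ a {\em hump map} if, in addition,
\begin{equation}\label{odds}
\frac y{1-y}\cdot\frac{1-g_0(y)}{g_0(y)}\quad\text{and}\quad
\frac y{1-y}\cdot\frac{g_1(y)}{1-g_1(y)}\quad\text{are nondecreasing in }y .
\end{equation}
This says that neither branch of $F$ contracts distances in the log-odds coordinate.

Let $w(s)$ be the modulus of the secant slope from $s$ to the outer end of its branch. Thus $w(s)=F(s)/s$ for $s<c$ and $w(s)=F(s)/(1-s)$ for $s>c$. On bounded continuous functions on $(0,1)$, define
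\[
(\M\chi)(y)=\sum_{s:\,F(s)=y}w(s)\chi(s),\qquad
\Lambda=\lim_{t\to\infty}\|\M^t1\|_\infty^{1/t}.
\]
Since $\M$ is positive, $\Lambda$ is its spectral radius, and $\|\M^t1\|_\infty\ge\Lambda^t$.

\begin{theorem}\label{hump}
A hump map is optimal at $\gamma$ if and only if $\gamma\Lambda<1$. In that case the value function can be chosen so that, for almost every $s$,
\begin{equation}\label{series}
-V''(s)=\sum_{t=0}^\infty\gamma^t\prod_{i=0}^{t-1}w(s_i)\,|F'(s_i)|,\qquad s_i=F^i(s).
\end{equation}
\end{theorem}

Appendix C contains the proof. Equation \eqref{series} is a second-order counterpart of the series in \cite{CPT}. It may diverge on periodic orbits, because only its integral has to be finite.

\begin{corollary}\label{logistic}
The skew tent map $\min\{s/c,(1-s)/(1-c)\}$ is optimal at $\gamma$ if and only if $\gamma<c(1-c)$. The logistic map $4s(1-s)$ is optimal at $\gamma$ if and only if $\gamma<\gamma^*$, where $1/\gamma^*$ is the spectral radius of
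\[
(\M\chi)(y)=2\big(1+\sqrt{1-y}\,\big)\left[\chi\Big(\frac{1-\sqrt{1-y}}2\Big)+\chi\Big(\frac{1+\sqrt{1-y}}2\Big)\right].
\]
Moreover, $0.154<\gamma^*<0.155$.
\end{corollary}

Appendix D contains the proof.

\section{Related Work}

Discount factor restrictions for chaos were developed by Sorger \cite{S92}, and entropy bounds by Montrucchio \cite{Mo94}, Montrucchio and Sorger \cite{MoS}, and Mitra \cite{Mi98}. The closest result to Theorem \ref{det} is \eqref{MS}. It remains the better bound for sets of dimension below $n/2$.

The square of the expansion rate already appears in the work of Mitra and Sorger \cite{MiS1,MiS2}. Sorger \cite{S09} surveys and improves the one-dimensional restrictions for entropy, Lyapunov exponents and cycles. The case $n=1$ of Theorem \ref{det} and Corollary \ref{cycles} may overlap with that work, and we claim no priority for them. To our knowledge, the bound for $n\ge2$ without curvature assumptions, its stochastic version, Theorem \ref{hump} and the logistic threshold are new.

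Lemma \ref{cover} adapts the idea behind Dudley's approximation of convex bodies by polytopes \cite{Du}. In reinforcement learning, \cite{CPT} and \cite{WHG} derive regularity of the value of a fixed policy from bounds on its expansion. They suggested the topic, but none of their results is used in our proofs.

\section{Conclusion}

Optimal trajectories of a concave MDP with $n$ state variables produce at most $\frac n2\log(1/\gamma)$ nats per step under Condition A.1 or A.2, and the constant cannot be lowered. For hump maps, optimality at $\gamma$ is decided by a discounted series of Jacobians and secant slopes, which gives the exact threshold for the logistic map. We have not determined the thresholds for the maps $as(1-s)$ with $a<4$, or the best entropy bound when both $n$ and the dimension of the invariant set are prescribed.

\appendix
\section{Proof of Theorem \ref{det}}

\begin{proof}
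Assume Condition A.1. Fix $\epsilon>0$ and $N\ge1$, and apply Lemma \ref{cover} to $A$ with $\eta=\gamma^Nc_\epsilon$. Given $x\in A$, choose $z\in Z$ with $\Delta(x,z)\le\eta$. Unrolling Lemma \ref{jensen} gives
\[
\Delta(F^tx,F^tz)\le\gamma^{-t}\eta<c_\epsilon\qquad(0\le t<N).
\]
By \eqref{sep}, $Z$ is $(N,\epsilon)$-spanning. It has at most $C_Ac_\epsilon^{-n/2}\gamma^{-Nn/2}$ points, and the bound follows.

Assume Condition A.2. The variational principle \cite[Theorem 8.6]{Wa} states that $\htop(F|A)$ is the supremum of $h_\nu$ over the invariant probability measures on $A$. The bound therefore follows from the first inequality of Theorem \ref{gen}, which is proved independently in Appendix B.

For sharpness, let $1<L<\gamma^{-1/2}$ and $g(x)=\operatorname{dist}(Lx,2\mathbb Z)$ on $[0,1]$. A continuous piecewise linear interval map with slopes $\pm L$ has entropy $\log L$ \cite{MSz}. Entropy is additive over products \cite{Wa}, so $F=g\times\dots\times g$ on $[0,1]^n$ has entropy $n\log L$. This map is $L$-Lipschitz. By Lemma \ref{inverse} it is optimal at $\gamma$, with $V=-|s|^2/2$. Now let $L\uparrow\gamma^{-1/2}$.
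\end{proof}

\section{Proof of Theorem \ref{gen}}

\begin{proof}
{\em The first inequality.} Fix $\mathcal P=\{P_1,\dots,P_k\}$ and $\delta\in(0,1/6)$. Choose compact sets $C_i\subset P_i$ with $\nu(\bigcup_iC_i)>1-\delta$. Choose $\epsilon>0$ so that distinct sets $C_i$ are more than $2\epsilon$ apart.

There is a compact set $K$ with $\nu(K)>1-\delta$ that is a finite union of tame sets. Under Condition A.1, take the support of $\nu$. Under Condition A.2, $\St$ is the union of the relative interiors of finitely many faces, and we take a large compact subset of each.

Apply Lemma \ref{cover} to $K$ with $\eta=\delta\gamma^Nc_\epsilon$, and order $Z$. If $s_0\in K$, let $\hat s_0$ be the first point of $Z$ with $\Delta(s_0,\hat s_0)\le\eta$. Otherwise let $\hat s_0$ be the first point of $Z$. Run $\hat s_{t+1}=F_{\xi_t}(\hat s_t)$ with the same shocks as $s_t$. The pair $(s_0,\hat s_0)$ is independent of the shocks, so Lemma \ref{jensen} gives
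\[
\E\big[\Delta(s_t,\hat s_t)\mathbf 1_{\{s_0\in K\}}\big]\le\gamma^{-t}\eta\le\delta c_\epsilon\qquad(0\le t<N).
\]
By \eqref{sep} and Markov's inequality, $\Pr(|s_t-\hat s_t|\ge\epsilon)\le2\delta$.

Estimate $Y_t$ by the index of the set $C_i$ nearest to $\hat s_t$. The estimate is correct if $s_t\in\bigcup_iC_i$ and $|s_t-\hat s_t|<\epsilon$. Since $s_t\sim\nu$, it is wrong with probability at most $3\delta$. It is a function of $(\hat s_0,\boldsymbol\xi)$, so Fano's inequality gives
\begin{align*}
H(Y_0,\dots,Y_{N-1}\mid\boldsymbol\xi)
&\le\log|Z|+\sum_{t<N}H(Y_t\mid\hat s_0,\boldsymbol\xi)\\
&\le\log\big(C_K(\delta c_\epsilon)^{-n/2}\big)
+N\Big[\frac n2\log\frac1\gamma+H_2(3\delta)+3\delta\log k\Big],
\end{align*}
where $H_2$ is the binary entropy function. Divide by $N$, let $N\to\infty$, and then let $\delta\to0$.

{\em The second inequality.} Since $\Delta\ge0$, Lemma \ref{jensen} implies
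\[
\gamma f\,\Delta(F_{\xi^\circ}x,F_{\xi^\circ}y)\le\Delta(x,y).
\]
Under either condition, the upper bound in Theorem \ref{det} used only the continuity of $F$, \eqref{sep}, Lemma \ref{cover} and the inequality $\gamma\Delta(Fx,Fy)\le\Delta(x,y)$. It therefore applies to $F_{\xi^\circ}$ with $\gamma f$ in place of $\gamma$.

{\em Sharpness.} For the first bound, combine the examples of Appendix A with the variational principle. For the second, build those examples at discount factor $\gamma f$. Keep their rewards and use discount factor $\gamma$. Let the next state be $a$ with probability $f$, and a uniform point of $[0,1]^n$ otherwise. The Bellman equation changes only by an additive constant, so the optimal policy is unchanged.
\end{proof}

\section{Proof of Theorem \ref{hump}}

\begin{proof}
Write $\langle x,y\rangle$ for the open interval with endpoints $x$ and $y$.

{\em Sufficiency.} Let $\gamma\Lambda<1$. Put $\varphi_0=1$ and $\varphi_{t+1}=w\,|F'|\,(\varphi_t\circ F)$. These functions are defined outside a countable set. A change of variables on each branch gives $\int\chi\varphi_{t+1}=\int(\M\chi)\varphi_t$, and hence $\int\varphi_t=\int\M^t1$. So the series $\varphi=\sum_t\gamma^t\varphi_t$ in \eqref{series} is integrable, and
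\[
\varphi=1+\gamma\,w\,|F'|\,(\varphi\circ F).
\]
Choose $U\in C^1[0,1]$ with $U'(s)=-\int_0^s\varphi$. In the notation of Lemma \ref{inverse},
\[
D(y,x)=\int_{\langle x,y\rangle}|y-s|\,\varphi(s)\,ds .
\]
We verify \eqref{breg} with $\kappa=1/2$. If $Fx=Fy$, it follows from $\varphi\ge1$. Otherwise we choose $x',y'$ on one closed branch, with $Fx'=Fx$ and $Fy'=Fy$, as follows.
\begin{enumerate}
\item If $c\notin\langle x,y\rangle$, take $x'=x$ and $y'=y$.
\item If $c\in\langle x,y\rangle$ and $Fy>Fx$, take $x'=x$ and $y'$ between $x$ and $c$.
\item If $c\in\langle x,y\rangle$ and $Fy<Fx$, take $y'=y$ and $x'$ between $c$ and $y$.
\end{enumerate}
In each case $\langle x',y'\rangle\subset\langle x,y\rangle$, and $|y-s|\ge|y'-s|$ for $s\in\langle x',y'\rangle$. By concavity, the steepest secant from $s$ within its branch goes to the outer endpoint. Thus $w(s)|y'-s|\ge|Fy-Fs|$, and
\begin{align*}
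D(y,x)-\tfrac12(y-x)^2
&=\gamma\int_{\langle x,y\rangle}|y-s|\,w(s)\,|F'(s)|\,\varphi(Fs)\,ds\\
&\ge\gamma\int_{\langle x',y'\rangle}|Fy-Fs|\,|F'(s)|\,\varphi(Fs)\,ds
=\gamma D(Fy,Fx).
\end{align*}
Lemma \ref{inverse} shows that $F$ is optimal at $\gamma$, with $V=U$.

{\em Necessity.} Let $F$ be optimal at $\gamma$, and let $\sigma=-V''$, a positive Radon measure on $(0,1)$. For $x\ne y$, the functions $\theta\mapsto\Delta_\theta(x,y)$ and $\theta\mapsto R_\theta(x,y)$ are concave and vanish at $0$. Hence their quotients by $\theta$ increase as $\theta\downarrow0$. The limit for $R_\theta$ is positive. The limit for $\Delta_\theta$ is
\[
V'(x;y-x)+V(x)-V(y)=\int_{\langle x,y\rangle}|y-s|\,d\sigma(s),
\]
where $V'(x;\cdot)$ is the one-sided directional derivative. It is finite when $0<x<1$. Taking $y=0$ and $y=1$ in Lemma \ref{jensen}, we obtain
\begin{align}
\int_{(0,x)}s\,d\sigma(s)&>\gamma\int_{(0,Fx)}s\,d\sigma(s)&&(0<x\le c),\label{left}\\
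\int_{(x,1)}(1-s)\,d\sigma(s)&>\gamma\int_{(0,Fx)}s\,d\sigma(s)&&(c\le x<1).\label{right}
\end{align}
At $x=c$, \eqref{left} shows that $\int_{(0,1)}s\,d\sigma<\infty$. Let $\delta_0>0$ be the difference of its two sides at $x=c$.

Let $\mathcal C$ be the set of positive continuous functions $\chi$ on $(0,1)$ for which $\chi(s)/s$ is nonincreasing and $\chi(s)/(1-s)$ is nondecreasing. It contains the functions $1$ and $s$. For $\chi\in\mathcal C$, we have $\chi(c)\ge c\,\chi(s)$ if $s\ge c$, and $\chi(c)\ge(1-c)\chi(s)$ if $s\le c$. Therefore
\begin{equation}\label{harnack}
\chi(c)\ge\min\{c,1-c\}\,\|\chi\|_\infty .
\end{equation}

The operator $\M$ preserves $\mathcal C$. Indeed, with $g_i=g_i(y)$,
\begin{align*}
\frac{\M\chi(y)}y&=\frac{\chi(g_0)}{g_0}+\frac{\chi(g_1)}{1-g_1},\\
\frac{\M\chi(y)}{1-y}&=\frac y{1-y}\,\frac{1-g_0}{g_0}\cdot\frac{\chi(g_0)}{1-g_0}
+\frac y{1-y}\,\frac{g_1}{1-g_1}\cdot\frac{\chi(g_1)}{g_1}.
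\end{align*}
Since $g_0$ increases and $g_1$ decreases, the first line is nonincreasing. By \eqref{odds}, the second is a sum of products of positive nondecreasing functions.

Fix $\chi\in\mathcal C$. For $u>0$, the set $\{s\in(0,c):\chi(s)/s>u\}$ is a possibly empty interval $(0,x_u)$. We have $x_u=c$ for $u<\chi(c)/c$. Also $(0,Fx_u)=\{y:\chi(g_0(y))/g_0(y)>u\}$. Integrate \eqref{left} at $x=x_u$ over $u$ to get
\[
\int_{(0,c)}\chi\,d\sigma\ge\gamma\int_{(0,1)}y\,\frac{\chi(g_0(y))}{g_0(y)}\,d\sigma(y)+\delta_0\frac{\chi(c)}c .
\]
The superlevel sets of $\chi(s)/(1-s)$ in $(c,1)$ are intervals $(x,1)$. In the same way, \eqref{right} gives
\[
\int_{(c,1)}\chi\,d\sigma\ge\gamma\int_{(0,1)}y\,\frac{\chi(g_1(y))}{1-g_1(y)}\,d\sigma(y).
\]
Add these and use \eqref{harnack}. With $\delta_1=\delta_0\min\{c,1-c\}/c$,
\begin{equation}\label{dual}
\int\chi\,d\sigma\ge\gamma\int\M\chi\,d\sigma+\delta_1\|\chi\|_\infty\qquad(\chi\in\mathcal C).
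\end{equation}

First take $\chi(s)=s$. The left side of \eqref{dual} is finite. Concavity gives $w\ge1$, so $\M\chi\ge g_1\ge c$. Hence $\sigma$ is a finite measure. Now unroll \eqref{dual} along $1,\M1,\M^21,\dots$ to get
\[
\infty>\sigma((0,1))\ge\delta_1\sum_{t\ge0}\gamma^t\|\M^t1\|_\infty\ge\delta_1\sum_{t\ge0}(\gamma\Lambda)^t .
\]
Thus $\gamma\Lambda<1$.
\end{proof}

\section{Proof of Corollary \ref{logistic}}

\begin{proof}
For the skew tent map, the functions in \eqref{odds} are $\frac{1-by}{b(1-y)}$ with $b=c$ and $b=1-c$. Both are increasing. Also $\M1=1/c+1/(1-c)$ is constant, so $1/\Lambda=c(1-c)$.

For the logistic map, put $u=\sqrt{1-y}$. Then $g_0=(1-u)/2$, $g_1=(1+u)/2$ and $w(g_0)=w(g_1)=2(1+u)$. Both functions in \eqref{odds} equal $(1+1/u)^2$, which increases with $y$. So Theorem \ref{hump} applies with the stated operator.

To bound $\Lambda$, we use the test function
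\[
\chi(y)=\big(1+\sqrt{1-y}\,\big)\Big(\tfrac57+\sqrt{1+\sqrt y}\,\Big).
\]
Let $a=\sqrt{g_0}$, $b=\sqrt{g_1}$ and $v=a+b$. Then $a^2+b^2=1$, $v=\sqrt{1+\sqrt y}\in[1,\sqrt2]$ and $(1+a)(1+b)=(1+v)^2/2$. Since
\[
\chi(g_0)+\chi(g_1)=\tfrac57(2+v)+\sqrt{(1+a)(1+b)}\,\big(\sqrt{1+a}+\sqrt{1+b}\,\big),
\]
we obtain
\[
\frac{\M\chi(y)}{\chi(y)}=\frac{\frac{10}7(2+v)+G(v)}{\frac57+v},\qquad
G(v)=\sqrt2\,(1+v)\sqrt{1+(1+\sqrt2)(1+v)} .
\]
The function $G$ is convex, because $x\sqrt{1+\beta x}$ is convex in $x>0$ for $\beta>0$. Direct evaluation gives
\[
G(1)<6.829,\quad G(\sqrt2)<8.922,\quad G(1.2)>7.816,\quad 5.047<G'(1.2)<5.048 .
\]
Comparing $G$ with its tangent at $1.2$ and with its chord, we get
\[
1.758+5.04\,v\le G(v)\le1.77+5.06\,v\qquad(1\le v\le\sqrt2).
\]
It follows that $6.46\,\chi\le\M\chi\le6.49\,\chi$. The operator $\M$ is positive and $\chi$ lies between two positive constants, so $6.46\le\Lambda\le6.49$. Hence $0.154<1/\Lambda<0.155$.
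\end{proof}

\end{document}
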